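\documentclass[onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{rem}{Remark}
\newtheorem{defn}{Definition}
\newtheorem{exmp}{Example}
\newtheorem{assum}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bnu}{\boldsymbol{\nu}}
\newcommand{\bSig}{\mathbf{\Sigma}}
\newcommand{\bPhi}{\mathbf{\Phi}}
\newcommand{\bPsi}{\mathbf{\Psi}}
\newcommand{\cH}{\mathcal{H}}

\begin{document}

\title{An Exact Learnability Condition for Wireless Scheduling in Distributed Networked Control over Unknown Memoryless Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask when a scheduler that does not know the channel statistics can learn to operate a wireless networked control system (WNCS) in which the uplinks and downlinks of $N$ known linear plants share $M$ frequencies. The plants use fixed deadbeat predictive controllers, scheduling is driven by error-free channel feedback, and the channel is memoryless with a law in a known compact set. We derive an index $\kappa$ from the spectral radii of the plants and a one-slot Hellinger transform of the set. We prove that a single scheduler attains, on every channel of the set, a finite average cost equal to the optimum with known statistics if and only if $\kappa<1$. If $\kappa>1$, every scheduler is mean-square unstable on some channel of the set. The same index gives the stabilizability threshold for finite-state hidden Markov fading with positive transition probabilities, in the limit of slow fading. We evaluate $\kappa$ for Bernoulli channels when groups of links share a loss profile that is only known to contain one good frequency. Links then act as probes for one another, and a plant that cannot be stabilized alone can become stabilizable when a second unstable plant joins the network.
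\end{abstract}

\section{Introduction}

Factories increasingly close their control loops over a shared radio network. In such a wireless networked control system (WNCS), a scheduler decides in each slot which sensors and actuators are served, and on which frequencies. When the channel statistics are known, mean-square stability is governed by products of squared spectral radii and packet loss rates~\cite{Schenato}. Exact conditions of this type are available for remote estimation of many systems over Markov fading channels~\cite{LiuMarkov}. Pang et al.~\cite{Pang} introduced the fully distributed $N$-plant-$M$-frequency model, in which uplinks and downlinks are scheduled jointly and each link has its own loss probability on each frequency. They gave a sufficient stabilizability condition and computed schedulers by deep reinforcement learning (DRL); see also~\cite{LeongDRL}.

The condition in~\cite{Pang} says that a good scheduler exists, and the DRL agent there is trained in a simulator that is given the loss probabilities. A main attraction of reinforcement learning, however, is that it might work without such a model. This raises a more basic question: for which networks can \emph{any} algorithm learn the optimal schedule while keeping the plants stable?

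Several works consider unknown channels. Gatsis and Pappas~\cite{Gatsis} bound the number of samples needed to verify stability over one channel. Wu et al.~\cite{Wu} learn when one sensor should transmit over one channel. Regret bounds are known for scheduling with throughput rewards~\cite{Ornee} and with costs linear in the age of information~\cite{Fatale}, where long outages are far less costly than they are for unstable plants. Exact conditions for adaptive stabilizability exist for a different problem, that of jump linear systems with an unobserved mode~\cite{XueGuo}. The closest work is that of Leong, Quevedo and Liu~\cite{LeongBandit}, who select one of $M$ unknown channels for a single sensor by bandit algorithms. They state that Thompson sampling is stabilizing whenever the best channel is. Remark~\ref{rem:bandit} shows that no algorithm has this property in general. To our knowledge, no exact condition has been published for a network with unknown channels.

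In this paper, we give such a condition for the architecture of~\cite{Pang}, with known plants and a memoryless channel whose law lies in an arbitrary known compact set. The contributions are as follows.
\begin{itemize}
\item We define an index $\kappa$ by a max--min problem over a single slot. One scheduler attains the finite optimal average cost on every channel of the set if and only if $\kappa<1$. If $\kappa>1$, every scheduler is unstable on some channel. Away from $\kappa=1$, the worst-case price of not knowing a stabilizable channel is therefore either zero or infinite (Theorem~\ref{thm:main}).

\item For $\kappa<1$ we construct a recovery routine that makes any scheduler stabilizing when the two are run in alternation. It also works under sufficiently slow hidden Markov fading. For $\kappa>1$, sufficiently slow finite-state hidden fading with positive transition probabilities defeats every scheduler, even one that knows the fading law (Theorem~\ref{thm:fading}).

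\item For Bernoulli channels in which groups of links share a loss profile, known only to contain one good frequency, we reduce $\kappa$ to a scalar maximization (Theorem~\ref{thm:formula}). The formula shows that adding an unstable plant can make a network learnable, and that the action space reduction of~\cite{Pang} can destroy learnability.
\end{itemize}

Our tools have classical origins. These are the Hellinger transform~\cite{LeCam}, the choice of experiments to separate hypotheses~\cite{Chernoff}, exponential-weights proofs of approachability~\cite{Blackwell,CBL}, and adaptive control with sparse forced exploration~\cite{Kumar}. The optimal learner below uses exhaustive search, and we make no claim about its complexity or speed of convergence.

Notations: $\rho(\bA)$, $\|\bA\|$ and $\Tr(\bA)$ are the spectral radius, spectral norm and trace. $x^+\triangleq\max\{x,0\}$, $\ln 0\triangleq-\infty$ and $e^{-\infty}\triangleq0$. $D(x\|y)\triangleq x\ln\frac xy+(1-x)\ln\frac{1-x}{1-y}$, where terms with a zero coefficient are zero. A \emph{prior} is a Borel probability measure on the set of possible channels.

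\section{Distributed WNCS with Unknown Wireless Channels}

\subsection{Plant Dynamics and Smart Sensors}
As in~\cite{Pang}, plant $i\in\{1,\dots,N\}$ obeys
\begin{equation}
\bx_{i,k+1}=\bA_i\bx_{i,k}+\mathbf B_i\bu_{i,k}+\mathbf w_{i,k},\qquad
\mathbf y_{i,k}=\mathbf C_i\bx_{i,k}+\mathbf v_{i,k}.
\end{equation}
The noises are independent, white, zero-mean and Gaussian, with covariances $\mathbf Q^w_i\succeq0$ and $\mathbf Q^v_i\succ0$. The pair $(\bA_i,\mathbf C_i)$ is observable and $(\bA_i,\mathbf Q^w_i)$ is controllable. We write $\rho_i\triangleq\rho(\bA_i)$.

Sensor $i$ knows the applied input and runs a stationary Kalman filter with error covariance $\hat{\mathbf P}_i$. The initial state is an independent zero-mean Gaussian vector with covariance $\bA_i\hat{\mathbf P}_i\bA_i^\top+\mathbf Q^w_i$. The local estimate then satisfies
\begin{equation}
\bar\bx_{i,0}=\bnu_{i,0},\qquad \bar\bx_{i,k+1}=\bA_i\bar\bx_{i,k}+\mathbf B_i\bu_{i,k}+\bnu_{i,k+1}.
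\end{equation}
The \emph{innovations} $\bnu_{i,k}$ are i.i.d.\ zero-mean Gaussian with covariance
\begin{equation}\label{eq:Sigma}
\bSig_i=\bA_i\hat{\mathbf P}_i\bA_i^\top+\mathbf Q^w_i-\hat{\mathbf P}_i,
\end{equation}
and $\bx_{i,k}-\bar\bx_{i,k}$ is independent of $\bnu_{i,0},\dots,\bnu_{i,k}$.

\subsection{Remote Estimation and Control Algorithm}
Link $+i$ is the uplink of plant $i$, and link $-i$ is its downlink. The controller starts from $\hat\bx_{i,0}=\mathbf 0$ and sets
\begin{equation}
\hat\bx_{i,k+1}=\begin{cases}\bA_i\bar\bx_{i,k}+\mathbf B_i\bu_{i,k},&\text{if link $+i$ is delivered in slot $k$,}\\
\bA_i\hat\bx_{i,k}+\mathbf B_i\bu_{i,k},&\text{otherwise.}\end{cases}
\end{equation}
A deadbeat gain $\tilde{\mathbf K}_i$ is given, so that $\bPhi_i\triangleq\bA_i+\mathbf B_i\tilde{\mathbf K}_i$ is nilpotent. Each downlink packet carries a sequence of predicted commands. If $t\le k$ is the latest slot in which link $-i$ was delivered, the actuator applies
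\begin{equation}\label{eq:u}
\bu_{i,k}=\tilde{\mathbf K}_i\bPhi_i^{k-t}\hat\bx_{i,t}.
\end{equation}
The input is zero before the first delivery.

\subsection{Communication Scheduler}
An \emph{action} is a vector $\ba\in\{-N,\dots,N\}^M$ whose nonzero entries are distinct. It places link $a_m$ on frequency $m$, and $a_m=0$ leaves the frequency idle. Let $\mathcal A$ be any nonempty set of permitted actions.

After taking action $\ba_k$, the scheduler receives an observation $o_k$ from a finite set. Given the past, $o_k$ has law $p_\theta(\cdot|\ba_k)$, independently of the plant noises and initial states. We identify the \emph{channel} $\theta$ with this table of probabilities. The action and the observation determine which links are delivered. We write $\mathcal F_\ell(\ba)$ for the set of observations under which link $\ell$ is \emph{not} delivered. It contains all observations if $\ba$ does not schedule $\ell$.

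The model of~\cite{Pang} is the following \emph{Bernoulli model}. The observation is the vector of acknowledgments, and link $\ell$ on frequency $m$ succeeds with probability $\xi_{m,\ell}$, independently across frequencies. We write $\bar\xi_{m,\ell}\triangleq1-\xi_{m,\ell}$. The general model also covers correlated frequencies and quantized channel quality reports.

\begin{assum}\label{ass}
The plants are known. The channel $\theta$ is unknown and lies in a known nonempty compact set $\Theta$.
\end{assum}

A \emph{scheduler} $\pi$ chooses $\ba_k$ as a function of the earlier observations and an independent random seed. This class contains all age-based policies of~\cite{Pang} and all algorithms that learn such policies online from channel feedback. For positive definite weights $\mathbf S^x_i$ and $\mathbf S^u_i$, let
\begin{equation}
J(\pi,\theta)\triangleq\limsup_{K\to\infty}\frac1K\sum_{k=0}^{K-1}\sum_{i=1}^N
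\E_\theta\big[\bx_{i,k}^\top\mathbf S^x_i\bx_{i,k}+\bu_{i,k}^\top\mathbf S^u_i\bu_{i,k}\big],\qquad
J^\star(\theta)\triangleq\inf_\pi J(\pi,\theta).
\end{equation}
Thus $J^\star(\theta)$ is the optimal cost when the channel is known.

\section{Learnability Condition}

\begin{defn}[Stability and Learnability]
A scheduler is \emph{stabilizing} if $\limsup_{K}\frac1K\sum_{k<K}\E\|\bx_{i,k}\|^2<\infty$ for all $i$. The set $\Theta$ is \emph{learnable} if one scheduler $\pi$ satisfies $J(\pi,\theta)=J^\star(\theta)<\infty$ for all $\theta\in\Theta$.
\end{defn}

For a prior $\mu$ on $\Theta$, define
\begin{equation}\label{eq:f}
G_\mu(o|\ba)\triangleq\exp\int\ln p_\theta(o|\ba)\,\mu(d\theta),\qquad
f_\ell(\mu)\triangleq\min_{\ba\in\mathcal A}\sum_{o\in\mathcal F_\ell(\ba)}G_\mu(o|\ba).
\end{equation}
The sum of $G_\mu(o|\ba)$ over all observations is the Hellinger transform of the experiment $\ba$. In~\eqref{eq:f}, it is restricted to the observations in which link $\ell$ fails. Let
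\begin{equation}\label{eq:kappa}
H_\ell\triangleq\sup_\mu f_\ell(\mu),\qquad
\kappa=\kappa(\Theta)\triangleq\max_{1\le i\le N}\rho_i^2\max\{H_{+i},H_{-i}\}.
\end{equation}
Jensen's inequality gives $H_\ell\le1$, so only plants with $\rho_i\ge1$ can cause $\kappa\ge1$.

\begin{thm}[Learnability]\label{thm:main}
Consider the WNCS of Section II under Assumption~\ref{ass}.

(a) If $\kappa<1$, then $\Theta$ is learnable, and a deterministic scheduler suffices.

(b) If $\kappa\ge1$, then $\Theta$ is not learnable.

(c) If $\kappa>1$, then for every scheduler there are $\theta\in\Theta$ and a plant $i$ with $\limsup_k\kappa^{-k}\E_\theta\|\bx_{i,k}\|^2>0$. In particular, no scheduler is stabilizing on all of $\Theta$.
\end{thm}

The proof is prepared in Section~\ref{sec:analysis} and completed in Section~\ref{sec:learning}.

In the Bernoulli model, let $g_{m,\ell}\triangleq\exp\int\ln\xi_{m,\ell}\,d\mu$ and $\bar g_{m,\ell}\triangleq\exp\int\ln\bar\xi_{m,\ell}\,d\mu$. Independence across frequencies gives
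\begin{equation}\label{eq:bern}
f_\ell(\mu)=\min_{\ba\in\mathcal A}\ \prod_{m:\,a_m=\ell}\bar g_{m,\ell}\prod_{m:\,a_m\notin\{0,\ell\}}\big(\bar g_{m,a_m}+g_{m,a_m}\big).
\end{equation}
Link $\ell$ contributes the geometric mean of its loss probability. Each other scheduled link contributes a factor of at most one, which is small when its acknowledgment separates the candidate channels well. Delivering packets and gathering information are thus measured on the same scale.

\begin{exmp}\label{ex:two}
For a known Bernoulli channel with all actions permitted, \eqref{eq:bern} gives $H_\ell=\min_m\bar\xi_{m,\ell}$. Now let $N=1$ and $M=2$. Suppose both links have loss probability $0.1$ on one frequency and $0.9$ on the other, in unknown order. If the prior gives weight $w$ to the first order, the two full assignments in~\eqref{eq:bern} have the values
\[
0.09+0.01^w\,0.81^{1-w}\quad\text{and}\quad 0.09+0.01^{1-w}\,0.81^{w},
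\]
and no other action does better. The smaller value is largest at $w=1/2$, so $H_{\pm1}=0.18$. The set is learnable exactly when $\rho_1^2<50/9$, whereas a known order allows $\rho_1^2<10$.
\end{exmp}

The obstruction in Theorem~\ref{thm:main} comes from an unlucky start, when little is known. If the channel changes, however rarely, this situation keeps recurring. An \emph{$\epsilon$-slow hidden channel} is an unobserved Markov chain $\theta_k\in\Theta$, unaffected by the rest of the system, that leaves its current state with probability at most $\epsilon$ per slot. The observation in slot $k$ has law $p_{\theta_k}(\cdot|\ba_k)$. A constant channel is $0$-slow.

\begin{thm}[Safe Scheduling and Slow Fading]\label{thm:fading}
Let the plants and $\Theta$ be as in Assumption~\ref{ass}.

(a) If $\kappa<1$, there are $\epsilon_0>0$ and a routine $\mathsf R$ with the following property. For any fixed $n\ge1$, every scheduler that alternates $n$ slots of arbitrary decisions with one run of $\mathsf R$ is stabilizing on every $\epsilon_0$-slow hidden channel.

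(b) Let $\Theta$ be finite, and consider an $\epsilon$-slow hidden channel whose transition probabilities are all positive. If $(1-\epsilon)\kappa\ge1$, no scheduler is stabilizing, even if it knows the transition matrix and the initial channel state.
\end{thm}

\section{Analysis of Outages and Cost}\label{sec:analysis}

\subsection{Outage Exponent of a Link}
Let $\mathcal O_\ell(T)$ be the event that link $\ell$ is not delivered in any of the slots $0,\dots,T-1$. We show that $H_\ell$ is the best decay rate of its probability that can be guaranteed on all of $\Theta$.

\begin{prop}\label{prop:outage}
(a) For every scheduler, prior $\mu$ and $T\ge0$,
$\int\Prob_\theta[\mathcal O_\ell(T)]\,\mu(d\theta)\ge f_\ell(\mu)^T$.

(b) The supremum $H_\ell$ is attained by a prior with finite support.

(c) For every $h>H_\ell$, there are a constant $C$ and a deterministic scheduler such that $\Prob_\theta[\mathcal O_\ell(T)]\le Ch^T$ for all $\theta\in\Theta$ and all $T$.
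\end{prop}

\begin{proof}
(a) Fix the seed, so that the actions are functions of the earlier observations. For each sequence of observations, Jensen's inequality gives
\[
\int\prod_{k<T}p_\theta(o_k|\ba_k)\,\mu(d\theta)\ge\prod_{k<T}G_\mu(o_k|\ba_k).
\]
Sum over $o_{T-1}\in\mathcal F_\ell(\ba_{T-1})$, then over $o_{T-2}\in\mathcal F_\ell(\ba_{T-2})$, and so on. Each sum contributes a factor of at least $f_\ell(\mu)$. Finally, average over the seed.

(b) For $0<\delta\le1$, let
\begin{equation}\label{eq:fdelta}
f^\delta(\mu)\triangleq\min_{\ba\in\mathcal A}\sum_{o\in\mathcal F_\ell(\ba)}\Big(\int\big(p_\theta(o|\ba)+\delta\big)^\delta\mu(d\theta)\Big)^{1/\delta}.
\end{equation}
This function is continuous on the weakly compact set of priors. By the power mean inequality, it is nondecreasing in $\delta$ and at least $f_\ell$. Moreover, $f^\delta(\mu)\downarrow f_\ell(\mu)$ as $\delta\downarrow0$. To see this, bound the additive $\delta$ by a fixed $\delta'$, let the exponent tend to zero to obtain the geometric mean of $p_\theta+\delta'$, and then let $\delta'\downarrow0$ by monotone convergence.

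Let $H'\triangleq\lim_{\delta\downarrow0}\max_\mu f^\delta(\mu)$, so that $H'\ge H_\ell$. The sets $\{\mu:f^\delta(\mu)\ge H'\}$ are nonempty, compact and nested. A prior $\mu$ in their intersection has $f_\ell(\mu)\ge H'$. Hence $\mu$ attains $H_\ell$, and
\begin{equation}\label{eq:limit}
\lim_{\delta\downarrow0}\max_\mu f^\delta(\mu)=H_\ell .
\end{equation}
Collect into a vector those functions $\theta\mapsto\ln p_\theta(o|\ba)$ that are $\mu$-integrable. The mean of an integrable random vector is a finite convex combination of its values. Some finitely supported prior therefore gives these functions the same means. All other pairs $(o,\ba)$ have $G_\mu(o|\ba)=0$, so the new prior also attains $H_\ell$.

(c) By~\eqref{eq:limit}, choose $\delta$ with $\max_\mu f^\delta(\mu)\le h$. Choose a finite set $\Theta_\delta\subseteq\Theta$ such that every channel in $\Theta$ is entrywise within $\delta$ of a member of $\Theta_\delta$. For $\theta\in\Theta_\delta$, define
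\begin{equation}\label{eq:weights}
\omega_k(\theta)\triangleq\prod_{t<k}\big(p_\theta(o_t|\ba_t)+\delta\big)^\delta,\qquad
V_k\triangleq\Big(\sum_{\theta\in\Theta_\delta}\omega_k(\theta)\Big)^{1/\delta}.
\end{equation}
Let $\mu_k$ be the prior proportional to $\omega_k$. It is a strongly flattened posterior. In slot $k$, the scheduler takes the first action that attains the minimum in $f^\delta(\mu_k)$. Since
\[
V_{k+1}=V_k\Big(\int\big(p_\theta(o_k|\ba_k)+\delta\big)^\delta\mu_k(d\theta)\Big)^{1/\delta},
\]
the sum of $V_{k+1}$ over $o_k\in\mathcal F_\ell(\ba_k)$ is at most $hV_k$. The sum of $V_T$ over all observation sequences in $\mathcal O_\ell(T)$ is therefore at most $|\Theta_\delta|^{1/\delta}h^T$. If $\theta\in\Theta$ is within $\delta$ of $\theta'\in\Theta_\delta$, each such sequence has $\theta$-probability at most $\omega_T(\theta')^{1/\delta}\le V_T$. This proves the claim.
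\end{proof}

\begin{rem}\label{rem:bandit}
Theorem~2 of~\cite{LeongBandit} states that Thompson sampling keeps the expected estimation error covariance bounded whenever the best channel would. Consider one link, two channels with loss probabilities $0.1$ and $0.9$ in unknown order, and a scalar plant with $\rho^2=5$. Under the uniform prior, part (a) bounds the outage probability of every selection rule below by $0.3^T$. The expected covariance is thus unbounded for one of the two orders. The argument in~\cite{LeongBandit} rests on its recursion (6), which treats the reception probability as independent of the current covariance. Under an adaptive rule, both depend on the past losses.
\end{rem}

\subsection{Cost of an Innovation}
We split the cost according to the innovation that causes it. Fix a plant and omit its index. Take the first uplink delivery in a slot $t\ge s$, and let $d(s)$ be the first slot after $t$ with a downlink delivery. Set $d(s)=\infty$ if there is no such pair of deliveries. The function $d$ is nondecreasing. For $k\ge s$, define
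\begin{equation}\label{eq:Psi}
\bPsi(s,k)\triangleq\begin{cases}\bA^{k-s},&k\le d(s),\\ \bPhi^{k-d(s)}\bA^{d(s)-s},&k>d(s).\end{cases}
\end{equation}
Writing $\bPsi=\bPsi(s,k)$, the \emph{energy} and the \emph{cost} of $\bnu_s$ in slot $k$ are
\[
e(s,k)\triangleq\Tr(\bPsi\bSig\bPsi^\top),\qquad
c(s,k)\triangleq\Tr\big[(\mathbf S^x+\mathbf 1_{\{d(s)\le k\}}\tilde{\mathbf K}^\top\mathbf S^u\tilde{\mathbf K})\bPsi\bSig\bPsi^\top\big].
\]
There are constants $c_-,c_+>0$ with $c_-e\le c\le c_+e$ for all plants. The energy depends only on the deliveries in slots $s,\dots,k-1$, and the cost only on those in slots $s,\dots,k$. Let $\psi(T)\triangleq\sum_{j=0}^T\|\bA^j\|^2$ and $C_0\triangleq\sum_{j\ge0}\|\bPhi^j\|^2<\infty$.

\begin{prop}\label{prop:cost}
(a) Under every scheduler, $\E\|\bx_k\|^2=\Tr\hat{\mathbf P}+\E\sum_{s\le k}e(s,k)$. The expected cost of the plant in slot $k$ is $\Tr(\mathbf S^x\hat{\mathbf P})+\E\sum_{s\le k}c(s,k)$.

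(b) For $s\le t\le t'$,
\begin{align}
\sum_{k\ge t}e(s,k)&\le C_0\,\psi\big((d(s)-t)^+\big)\,e(s,t),\label{eq:after}\\
\sum_{k=s}^{t'}e(s,k)&\le C_0\,\psi(t-s)\sum_{k=t}^{t'}e(t,k).\label{eq:before}
\end{align}

(c) If $\rho\ge1$, there is $\varsigma>0$ such that $e(s,k)\ge\varsigma\rho^{2(k-s)}$ whenever one of the plant's two links has no delivery in slots $s,\dots,k-1$.
\end{prop}

\begin{proof}
(a) Given the deliveries, $\bar\bx_k$, $\hat\bx_k$ and $\bu_k$ are linear in the innovations. Set all innovations except $\bnu_s$ to zero. Then $\hat\bx$ is zero up to and including the first uplink delivery at or after $s$, and it equals $\bar\bx$ afterwards. The input is zero before $d(s)$. From $d(s)$ on, induction with~\eqref{eq:u} gives $\bu_k=\tilde{\mathbf K}\bar\bx_k$ and $\bar\bx_{k+1}=\bPhi\bar\bx_k$, whether or not further packets arrive. By superposition,
\[
\bar\bx_k=\sum_{s\le k}\bPsi(s,k)\bnu_s,\qquad \bu_k=\sum_{s:\,d(s)\le k}\tilde{\mathbf K}\bPsi(s,k)\bnu_s .
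\]
The deliveries, the innovations $\bnu_0,\dots,\bnu_k$ and the error $\bx_k-\bar\bx_k$ are independent, which gives (a).

(b) For $k\ge t$, the matrix $\bPsi(s,k)$ is obtained from $\bPsi(s,t)$ by left multiplications, first by $\bA$ for $(d(s)-t)^+$ slots and then by $\bPhi$. This gives~\eqref{eq:after}.

Next, let $\eta(T)\triangleq\sum_{j=0}^T\Tr(\bA^j\bSig(\bA^j)^\top)$. Splitting each power gives $\eta(T+T')\le\psi(T)\eta(T')$. Put $k'\triangleq\min\{d(t),t'\}$. Since $d(s)\le d(t)$, the left side of~\eqref{eq:before} is at most
\[
C_0\,\eta(k'-s)\le C_0\,\psi(t-s)\,\eta(k'-t).
\]
Finally, $\eta(k'-t)=\sum_{k=t}^{k'}e(t,k)$.

(c) Let $\mathbf z^*$ be a unit left eigenvector of $\bA$ for an eigenvalue of modulus $\rho$. By~\eqref{eq:Sigma} and the controllability of $(\bA,\mathbf Q^w)$,
\[
\varsigma\triangleq\mathbf z^*\bSig\mathbf z=(\rho^2-1)\mathbf z^*\hat{\mathbf P}\mathbf z+\mathbf z^*\mathbf Q^w\mathbf z>0.
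\]
The hypothesis gives $d(s)\ge k$. Hence $e(s,k)\ge\mathbf z^*\bA^{k-s}\bSig(\bA^{k-s})^\top\mathbf z=\varsigma\rho^{2(k-s)}$.
\end{proof}

The constant $\sum_i\Tr(\mathbf S^x_i\hat{\mathbf P}_i)$ is common to all schedulers, and we drop it from the costs from now on.

\subsection{Reduction to Finite Plans}
For a segment consisting of the slots $t,\dots,t'-1$, define its \emph{interior cost} and \emph{boundary energy} by
\begin{equation}\label{eq:IZ}
I\triangleq\sum_i\sum_{t\le s\le k<t'}c_i(s,k),\qquad
Z\triangleq\sum_i\Big(\sum_{k=t}^{t'}e_i(t,k)+\sum_{s=t}^{t'}e_i(s,t')\Big).
\end{equation}
Both depend only on the deliveries inside the segment.

A \emph{plan} $\sigma$ of length $|\sigma|\ge1$ is a deterministic rule that chooses $|\sigma|$ consecutive actions, using only the observations made since its own start. There are finitely many plans of each length. Let $I(\sigma,\theta)$ and $Z(\sigma,\theta)$ be the expectations of~\eqref{eq:IZ} when $\sigma$ is run on channel $\theta$. They are polynomials in the entries of $\theta$. For $\Gamma>0$, let
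\begin{equation}
F_\Gamma(\sigma,\theta)\triangleq\frac{I(\sigma,\theta)+\Gamma\big(1+Z(\sigma,\theta)\big)}{|\sigma|},\qquad
F^\star_\Gamma(\theta)\triangleq\inf_\sigma F_\Gamma(\sigma,\theta)<\infty .
\end{equation}

\begin{prop}\label{prop:window}
Fix a channel $\theta$, a scheduler and $\Gamma>0$. Let $S_K\triangleq\E_\theta\sum_i\sum_{1\le s\le k<K}c_i(s,k)$, which omits the innovations of slot $0$. Then $F^\star_\Gamma(\theta)\le\liminf_KS_K/K$. In particular, $F^\star_\Gamma(\theta)\le J^\star(\theta)$.
\end{prop}

\begin{proof}
Let $K$ be large and $n\triangleq\lfloor\sqrt K\rfloor$. By averaging, there are $t\in\{1,\dots,n\}$ and $t'\in\{K-n,\dots,K-1\}$ such that
\[
\E_\theta\sum_i\sum_{k=t}^{K-1}e_i(t,k)\le\frac{S_K}{c_-n},\qquad
\E_\theta\sum_i\sum_{s=1}^{t'}e_i(s,t')\le\frac{S_K}{c_-n}.
\]
Given the seed and the observations before $t$, the scheduler acts on the slots $t,\dots,t'-1$ as a plan of length at least $K-2n$. Averaging $F_\Gamma$ over this random plan gives
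\[
F^\star_\Gamma(\theta)\le\frac{S_K+\Gamma+2\Gamma S_K/(c_-n)}{K-2n}.
\]
Now take the lower limit as $K\to\infty$.
\end{proof}

\section{WNCS Scheduling with Online Learning}\label{sec:learning}

\subsection{Recovery Routine}
Assume $\kappa<1$. The rule of Proposition~\ref{prop:outage}(c) may use the whole network on behalf of one link, so the links must take turns. As in the persistent policy of~\cite{Pang}, we serve the uplink of a plant until success and then its downlink. A fast plant cannot wait for a slow plant with poor links, so we nest these services.

Number the plants with $\rho_i\ge1$ as $1,\dots,U$, with $\rho_1\ge\dots\ge\rho_U$. Choose $r_i\triangleq(1+\gamma)\rho_i^2$ with $\gamma>0$, and $h_i>\max\{H_{+i},H_{-i}\}$, such that $r_ih_i<1$ for all $i\le U$. An \emph{attempt} for link $\pm i$ runs the rule of Proposition~\ref{prop:outage}(c) with $h=h_i$ for exactly $n_i$ slots, starting from fresh weights. It fails if the link is not delivered. The routine $\mathsf R\triangleq\mathsf R_U$ is defined by Algorithm~\ref{alg}.

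\begin{algorithm}[h]
\caption{Routine $\mathsf R_i$ for $1\le i\le U$ (the routine $\mathsf R_0$ is empty)}\label{alg}
\begin{algorithmic}[1]
\For{$\ell=+i$, then $\ell=-i$}
\Repeat
\State Make an attempt for link $\ell$
\State Call $\mathsf R_{i-1}$
\Until{the attempt in line 3 has succeeded}
\EndFor
\end{algorithmic}
\end{algorithm}

The lengths $n_i$ are chosen recursively. Set $\chi_0\triangleq1$ and
\[
\varphi_i\triangleq\big(2\chi_{i-1}r_i^{n_i}\big)^{-1},\qquad\chi_i\triangleq\varphi_i^{-2}.
\]
Since $r_ih_i<1$, we can take $n_i$ so large that an attempt fails with probability at most $\varphi_i/2$ on every constant channel in $\Theta$. Choose $\epsilon_0>0$ with $n_i\epsilon_0\le\varphi_i/2$ for all $i\le U$.

Let $\cH_t$ be the history consisting of the seed, the observations before slot $t$ and the channel states up to slot $t$. An $\epsilon_0$-slow channel changes during an attempt with probability at most $n_i\epsilon_0$. Hence, given the history at its start, an attempt for plant $i$ fails with probability at most $\varphi_i$.

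It follows that the duration $T$ of any call of $\mathsf R_i$ satisfies
\begin{equation}\label{eq:moment}
\E\big[r_i^{T}\,\big|\,\text{history at the start of the call}\big]\le\chi_i .
\end{equation}
Indeed, let $T'$ be the duration of one pass through lines 3 and 4. By induction and the monotonicity of $r_i$, the conditional mean of $r_i^{T'}$ is at most $r_i^{n_i}\chi_{i-1}$. The contribution of a failed attempt to this mean is at most $\varphi_ir_i^{n_i}\chi_{i-1}=1/2$. Summing over the number of failures bounds the moment of each of the two loops by $2r_i^{n_i}\chi_{i-1}$, which proves~\eqref{eq:moment}. Since $r_U>1$, the conditional mean duration of $\mathsf R$ is also bounded by a constant.

\subsection{Scheduling in Blocks}
Consider a scheduler that works in blocks $j=1,2,\dots$. Block $j$ starts in slot $t_j$ with a nonempty \emph{free segment} of arbitrary causal decisions, whose length is fixed by that time. One run of $\mathsf R$ follows. Let $I_j$ and $Z_j$ be the quantities~\eqref{eq:IZ} of the free segment. The lifetime cost of the innovations born in block $j$ is
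\[
X_j\triangleq\sum_i\sum_{t_j\le s<t_{j+1}}\sum_{k\ge s}c_i(s,k).
\]

\begin{prop}\label{prop:block}
Let $\kappa<1$. There is a constant $C_1$ such that the following holds for every such scheduler and every $\epsilon_0$-slow hidden channel. There are $\cH_{t_{j+1}}$-measurable variables $Y_j\ge0$ with $\E[Y_j|\cH_{t_j}]\le C_1$ and
\begin{equation}\label{eq:block}
\E[X_j|\cH_{t_j}]\le\E\big[I_j+C_1(1+Z_j)+C_1Y_jZ_{j+1}\,\big|\,\cH_{t_j}\big].
\end{equation}
\end{prop}

\begin{proof}
Below, $C$ denotes constants that depend only on the plants, the weights and the routine. For $i\le U$ we have $r_i>\rho_i^2\ge1$, so
\begin{equation}\label{eq:psi}
(T+1)\psi_i(T)\le Cr_i^T.
\end{equation}
For $i>U$ we have $\psi_i(\infty)<\infty$.

Let $\bar n\triangleq\sum_in_i$ and fix $i\le U$. A run of $\mathsf R$ contains a number $\Lambda\ge1$ of calls of $\mathsf R_i$, with durations $T^{(1)},\dots,T^{(\Lambda)}$. By induction over the levels above $i$, at most $\bar n$ slots precede the first call, at most $\bar n$ slots separate consecutive calls, and the last call ends when the run ends. Each call contains a delivery of link $+i$ followed by one of link $-i$. Hence, if $s$ is at most the first slot of a call, then $d_i(s)$ is at most its last slot.

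Suppose a run starts in slot $t\ge s$. Then $d_i(s)-t\le\bar n+T^{(1)}$. By~\eqref{eq:after}, \eqref{eq:moment} and~\eqref{eq:psi},
\begin{equation}\label{eq:flush}
\E\Big[\sum_{k\ge t}e_i(s,k)\,\Big|\,\cH_t\Big]\le Ce_i(s,t).
\end{equation}
For $i>U$, this follows from~\eqref{eq:after} alone. We now divide the innovations of block $j$ into three classes.

\emph{1) Born in the free segment.} Their cost inside the segment is $I_j$. By~\eqref{eq:flush}, their later cost has conditional mean at most $CZ_j$, given the history at the start of the run.

\emph{2) Born in the run, and before the last call of $\mathsf R_i$ if $i\le U$.} For $i>U$, each innovation costs at most $C$, and the run has bounded mean duration. For $i\le U$, put $T^{(0)}\triangleq0$ and regard call $0$ as an empty call at the start of the run. For $0\le l<\Lambda$, at most $T^{(l)}+\bar n$ innovations are born in call $l$ or in the gap after it. Each has $d_i(s)-s\le T^{(l)}+\bar n+T^{(l+1)}$. By~\eqref{eq:after} with $t=s$ and by~\eqref{eq:psi}, the cost of this class for plant $i$ is at most
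\[
C\sum_{l=0}^{\Lambda-1}r_i^{T^{(l)}+T^{(l+1)}}.
\]
Whether a call takes place is known when it starts. Applying~\eqref{eq:moment} twice bounds the conditional mean of the sum by $\chi_i^2(1+\E[\Lambda|\cH_{t_j}])$. This is bounded, because $\Lambda$ is at most the duration of the run.

\emph{3) Born in the last call of $\mathsf R_i$, for $i\le U$.} Let the next free segment consist of the slots $t,\dots,t'-1$, so that $t=t_{j+1}$. There are $T^{(\Lambda)}$ such innovations, each with $t-s\le T^{(\Lambda)}$. By~\eqref{eq:before} and~\eqref{eq:psi}, their total energy up to and including slot $t'$ is at most $Cr_i^{T^{(\Lambda)}}Z_{j+1}$. A new run starts at $t'$. By~\eqref{eq:flush}, their later energy obeys a bound of the same form in conditional mean.

Let $Y_j$ be the sum of $r_i^{T^{(\Lambda)}}$ over $i\le U$. Each term is at most $\sum_{l=1}^{\Lambda}r_i^{T^{(l)}}$, whose conditional mean is at most $\chi_i\E[\Lambda|\cH_{t_j}]\le C$. Adding the three classes proves the proposition.
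\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fading}]
(a) For free segments of length $n$, the variables $I_j$ and $Z_j$ have a deterministic bound. Hence $\sup_j\E X_j<\infty$. The cost of the first $K$ slots is at most $\sum_{j\le K}X_j$, so its mean is $O(K)$.

(b) Let link $\ell$ of plant $i$ attain $\kappa$, and let $\epsilon'>0$ be the least transition probability. Fix $s\ge1$ and condition on the seed and the observations before $s$. Each value of $\theta_s$ has conditional probability at least $\epsilon'$. The chain then stays in place for $T$ slots with probability at least $(1-\epsilon)^T$. The continuation of the scheduler is itself a scheduler. By Proposition~\ref{prop:outage}(a) and (b), link $\ell$ therefore has no delivery in slots $s,\dots,s+T-1$ with probability at least $\epsilon'(1-\epsilon)^TH_\ell^T$. Proposition~\ref{prop:cost}(c) gives $\E e_i(s,k)\ge\epsilon'\varsigma_i$ for $1\le s\le k$. Hence $\E\|\bx_{i,k}\|^2\ge\epsilon'\varsigma_ik$.
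\end{proof}

\subsection{An Optimal Learning Scheduler}
\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Put $\Gamma\triangleq C_1+C_1^2$. Let $B(n)\ge n$ be a nondecreasing bound on the values and Lipschitz constants of $F_\Gamma(\sigma,\cdot)$, over all probability tables and all plans with $|\sigma|\le n$. Choose a nondecreasing sequence $\lambda_j\to\infty$ with $\lambda_1=|\mathcal A|$, growing so slowly that $B(\lambda_j)=O(\ln(j+1))$.

The free segment of block $j$ runs a plan $\sigma_j$, chosen as follows.
\begin{itemize}
\item If $j$ is a perfect square, $\sigma_j$ plays each action of $\mathcal A$ once.
\item Otherwise, $\sigma_j$ minimizes $F_\Gamma(\sigma,\hat\theta_j)$ over $|\sigma|\le\lambda_j$, with a fixed rule for ties. Here $\hat\theta_j$ is the empirical table of the free segments of the square blocks among $1,\dots,j-2$. It is a fixed table for $j\le2$.
\end{itemize}
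Fix $\theta\in\Theta$. The samples of each action are i.i.d., so $\E_\theta\|\hat\theta_j-\theta\|=O(j^{-1/4})$.

Both $\sigma_j$ and $\sigma_{j+1}$ are determined by $\cH_{t_j}$. Conditioning the last term of~\eqref{eq:block} first on $\cH_{t_{j+1}}$ gives
\[
\E_\theta[X_j|\cH_{t_j}]\le I(\sigma_j,\theta)+C_1\big(1+Z(\sigma_j,\theta)\big)+C_1^2Z(\sigma_{j+1},\theta).
\]
Let $j_K\le K$ be the number of blocks that start before slot $K$. The event $\{j\le j_K\}$ belongs to $\cH_{t_j}$. The expected cost of the first $K$ slots is therefore at most
\begin{equation}\label{eq:total}
\E_\theta\sum_{j\le j_K}X_j\le\E_\theta\sum_{j\le j_K+1}|\sigma_j|\,F_\Gamma(\sigma_j,\theta).
\end{equation}

Fix $\varepsilon>0$ and a plan whose value at $\theta$ is at most $F^\star_\Gamma(\theta)+\varepsilon$. For all large $j$, this plan has length at most $\lambda_j$. Hence, for large nonsquare $j$,
\[
|\sigma_j|\,F_\Gamma(\sigma_j,\theta)\le|\sigma_j|\big(F^\star_\Gamma(\theta)+\varepsilon\big)+2B(\lambda_j)^2\|\hat\theta_j-\theta\|.
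\]
The lengths in~\eqref{eq:total} add up to at most $K+2\lambda_{K+1}=K+O(\ln K)$. The estimation errors contribute $O(K^{3/4}\ln^2K)$ in expectation. The square blocks and the finitely many early blocks contribute $O(K^{1/2}\ln^2K)$. Dividing by $K$ and then letting $\varepsilon\downarrow0$ gives $J(\pi,\theta)\le F^\star_\Gamma(\theta)$. With Proposition~\ref{prop:window}, we obtain
\begin{equation}\label{eq:equal}
J(\pi,\theta)=J^\star(\theta)=F^\star_\Gamma(\theta)<\infty.
\end{equation}
\end{proof}

\subsection{The Converse}
\begin{proof}[Proof of Theorem~\ref{thm:main}(b) and (c)]
Let $\kappa\ge1$ be attained by link $\ell$ of plant $i$, so that $\rho_i\ge1$. Let $\mu$ be a finitely supported prior that attains $H_\ell$. By Propositions~\ref{prop:outage}(a) and~\ref{prop:cost}(c), every scheduler $\pi$ satisfies
\begin{equation}\label{eq:first}
\int\E_\theta\, e_i(0,k)\,\mu(d\theta)\ge\varsigma_i\kappa^k\qquad\text{for all }k.
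\end{equation}
The support is finite, so one of its channels has $\E_\theta e_i(0,k)\ge\varsigma_i\kappa^k$ for infinitely many $k$. This proves (c).

For (b), average~\eqref{eq:first} over $k<K$. In the same way, some channel $\theta$ in the support satisfies
\begin{equation}\label{eq:excess}
\limsup_{K\to\infty}\frac1K\sum_{k<K}\E_\theta\, c_i(0,k)\ge c_-\varsigma_i .
\end{equation}
We distinguish two cases according to the index of the singleton $\{\theta\}$.

If $\kappa(\{\theta\})\ge1$, some link of some plant $i'$ fails with probability at least $\rho_{i'}^{-2}$ under every action. Then every scheduler has $\E_\theta e_{i'}(s,k)\ge\varsigma_{i'}$ for all $s\le k$. Hence $J^\star(\theta)=\infty$, and $\Theta$ is not learnable.

If $\kappa(\{\theta\})<1$, apply~\eqref{eq:equal} to the singleton. It gives a $\Gamma$ with $F^\star_\Gamma(\theta)=J^\star(\theta)$. By Proposition~\ref{prop:window}, the innovations born after slot $0$ already have lower average cost at least $J^\star(\theta)$ under $\pi$. Adding~\eqref{eq:excess} gives $J(\pi,\theta)\ge J^\star(\theta)+c_-\varsigma_i$. So $\pi$ is not optimal on $\theta$.
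\end{proof}

\begin{rem}[Offline training]
Suppose all channels in $\Theta$ give positive probability to the same pairs $(o,\ba)$. Let the scheduler use $T_0$ training slots before the plants start, and let expectations include the training data. The proof of Proposition~\ref{prop:outage}(a), for a finitely supported $\mu$, then only acquires the positive factor $(\min_\ba\sum_oG_\mu(o|\ba))^{T_0}$. Parts (b) and (c) of Theorem~\ref{thm:main} thus hold for every finite $T_0$. They do not exclude guarantees that hold with high probability over the training data.
\end{rem}

\begin{rem}[Discounted cost]
The objective in~\cite{Pang} is the total cost discounted by $\vartheta\in(0,1)$. One scheduler keeps it finite on all of $\Theta$ if and only if $\vartheta\kappa<1$. Necessity follows from~\eqref{eq:first}. For sufficiency, choose $\vartheta'\in(\vartheta,1)$ with $\vartheta'\kappa<1$. Apply the proof of Theorem~\ref{thm:fading}(a) with $\bA_i$ and $\bPhi_i$ in~\eqref{eq:Psi} multiplied by $\sqrt{\vartheta'}$. The new energies are $(\vartheta')^{k-s}e_i(s,k)$. Hence $(\vartheta')^k\E_\theta\sum_{s\le k}e_i(s,k)=O(k)$, and the discounted sum converges.
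\end{rem}

\section{Explicit Thresholds and Numerical Results}

\subsection{Networks with One Good Frequency}
Consider the Bernoulli model with $M\ge2$, and partition the links into groups. All links of a group have the same vector $(q_1,\dots,q_M)\in[0,1]^M$ of loss probabilities. It is known only that $\min_mq_m\le q$, for a given $q\in(0,1)$. The set $\Theta$ is the product of these sets over the groups.

Let $L$ be the largest number of links from the group of $\ell$ that one action can schedule. We assume that some $L$ links of that group, including $\ell$, can be placed on any $L$ frequencies in any order. When all actions are permitted:
\begin{itemize}
\item unrelated links give $L=1$;
\item a common profile for the two links of each plant gives $L=2$;
\item a network without spatial diversity gives $L=\min\{2N,M\}$.
\end{itemize}

\begin{thm}[Price of Learning]\label{thm:formula}
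In this setting,
\begin{equation}\label{eq:formula}
H_\ell=\max_{q\le\zeta\le1}\bar g_\zeta\,(\bar g_\zeta+g_\zeta)^{L-1},\qquad
\bar g_\zeta\triangleq q^{\frac1M}\zeta^{1-\frac1M},\quad g_\zeta\triangleq(1-q)^{\frac1M}(1-\zeta)^{1-\frac1M}.
\end{equation}
Moreover, let $\Xi(\alpha)\triangleq\max_{q\le t\le1}t\,e^{-\alpha D(t\|q)}$. Then $H_\ell\le\Xi(L/M)$, and $H_\ell\to\Xi(\alpha)$ when $M\to\infty$ and $L/M\to\alpha$.
\end{thm}

\begin{proof}
For the lower bound, fix the other groups. Give one uniformly chosen frequency the loss probability $q$, and all others the loss probability $\zeta$. Under this \emph{symmetric prior}, every frequency has geometric means $\bar g_\zeta$ and $g_\zeta$. Every product in~\eqref{eq:bern} is then at least $\bar g_\zeta(\bar g_\zeta+g_\zeta)^{L-1}$.

For the upper bound, take any prior $\mu$, and let $w_m\triangleq\mu(q_m\le q)$. Since $\sum_mw_m\ge1$, some set $\mathcal S$ of $L$ frequencies has $\sum_{m\in\mathcal S}w_m\ge L/M$. Let $\bar g_m$ and $g_m$ be the geometric means of $q_m$ and $1-q_m$ under $\mu$. If some $\bar g_m$ is zero, then $f_\ell(\mu)=0$. Otherwise, put
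\[
b_m\triangleq\bar g_m+g_m,\qquad t_m\triangleq\bar g_m/b_m,\qquad t\triangleq\min_{m\in\mathcal S}t_m .
\]
Placing $L$ links of the group on $\mathcal S$, with $\ell$ on a frequency that attains $t$, gives
\begin{equation}\label{eq:ub}
f_\ell(\mu)\le t\prod_{m\in\mathcal S}b_m.
\end{equation}
If $t\le q$, this is at most $q$, which is the value in~\eqref{eq:formula} at $\zeta=q$. If $t>q$, continuity gives $\zeta\in(q,1]$ with $\bar g_\zeta/(\bar g_\zeta+g_\zeta)=t$.

Expanding the divergences gives the identity
\begin{equation}\label{eq:identity}
\ln b_m=D(y\|t_m)-\int D(y\|q_m)\,d\mu .
\end{equation}
It holds for all $y\in[0,1]$ if $t_m<1$, and for $y=1$ if $t_m=1$. For $m\in\mathcal S$, take $y=\max\{\zeta,t_m\}$. If $t_m\ge\zeta$, the first term is zero. Otherwise $t\le t_m<\zeta$, and it is at most $D(\zeta\|t)$. On the event $q_m\le q$, we have $D(y\|q_m)\ge D(\zeta\|q)$. Therefore
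\[
\sum_{m\in\mathcal S}\ln b_m\le L\Big(D(\zeta\|t)-\frac1MD(\zeta\|q)\Big)=L\ln(\bar g_\zeta+g_\zeta),
\]
where the equality is~\eqref{eq:identity} for the symmetric prior with $y=\zeta$. Substituting into~\eqref{eq:ub} proves~\eqref{eq:formula}.

For any $\zeta\in[q,1]$, let $t=\bar g_\zeta/(\bar g_\zeta+g_\zeta)\in[q,1]$. The identity for the symmetric prior with $y=t$ gives $\ln(\bar g_\zeta+g_\zeta)\le-D(t\|q)/M$. Hence $H_\ell\le\Xi(L/M)$. For fixed $\zeta$ and $M\to\infty$, we have $\bar g_\zeta\to\zeta$ and $\bar g_\zeta+g_\zeta=1-D(\zeta\|q)/M+O(M^{-2})$. This gives $\liminf H_\ell\ge\Xi(\alpha)$, and continuity of $\Xi$ completes the proof.
\end{proof}

\subsection{Comparison of Thresholds}
By Theorem~\ref{thm:main}, learnability requires exactly that $\rho_i^2<1/H_\ell$ for both links of every plant. A known channel whose best loss probability is $q$ allows $\rho_i^2<1/q$. Formula~\eqref{eq:formula} gives $H_\ell=q^{1/M}$ for $L=1$. Blind cyclic hopping has this outage rate, so learning does not improve the threshold of an isolated link. For $L=M=2$, it gives $H_\ell=(q+\sqrt q)/2$.

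For $L=M$, the threshold stays above one however many frequencies there are. The concave function $\ln t-D(t\|q)$ is stationary where $(1-t)/t=W\big(\frac{1-q}{eq}\big)$, with $W$ the Lambert function. This gives
\begin{equation}
\frac1{\Xi(1)}=\frac{e}{1-q}\,W\Big(\frac{1-q}{eq}\Big)\sim e\ln\frac1q\qquad(q\to0).
\end{equation}
In the limit of many frequencies, all of them probed, the tolerable value of $\rho^2$ thus grows only logarithmically in $1/q$. Table~\ref{tab} lists some values.

\begin{table}[h]
\centering
\caption{Critical Value $1/H_\ell$ of $\rho^2$ for $q=0.1$, Rounded}\label{tab}
\begin{tabular}{ccccc}
\hline\hline
 & $L=1$ & $L=2$ & $L=M$ & Known channel\\\hline
$M=2$ & 3.16 & 4.81 & 4.81 & 10\\
$M=4$ & 1.78 & 2.74 & 3.89 & 10\\
$M\to\infty$ & 1 & 1 & 3.33 & 10\\\hline\hline
\end{tabular}
\end{table}

\begin{exmp}
Take $M=4$, $q=0.1$, no spatial diversity, and plants with $\rho_i^2=3$. Every channel in $\Theta$ satisfies the stabilizability condition of~\cite{Pang}, since $\rho_i^2q=0.3$.

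With one plant, $L=2$. Taking $\zeta=0.8$ in~\eqref{eq:formula} gives $H_\ell>0.364$, so $\kappa>1$. No scheduler stabilizes this plant on all of $\Theta$.

With two such plants, $L=4$ and $H_\ell\le\Xi(1)<0.301$, so $\kappa<1$. One scheduler now stabilizes both plants and attains the optimal average cost on every channel in $\Theta$. The second plant competes for the spectrum, but its links supply the missing probes.

The action space reduction of~\cite{Pang} allows each plant only one link per slot. For two plants this gives $L=2$ again. Every scheduler that uses the reduction is therefore unstable on some channel in $\Theta$.
\end{exmp}

\section{Conclusions}
For known plants with deadbeat predictive control, and memoryless channels from a known compact set, we have shown that the optimal average scheduling cost can be learned online exactly when $\kappa<1$. For $\kappa>1$, stability itself cannot be guaranteed. The same index governs the slow limit of finite-state hidden Markov fading with positive transition probabilities, and it quantifies how much links gain by probing for one another. At $\kappa=1$ we have ruled out optimality, but have not characterized stability alone. Other open questions are the best regret rate for $\kappa<1$, efficient versions of the learner, and the threshold under fast hidden fading.

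\begin{thebibliography}{15}
\bibitem{Schenato} L. Schenato, B. Sinopoli, M. Franceschetti, K. Poolla, and S. S. Sastry, ``Foundations of control and estimation over lossy networks,'' \emph{Proc. IEEE}, vol. 95, no. 1, 2007.
\bibitem{LiuMarkov} W. Liu, D. E. Quevedo, K. H. Johansson, B. Vucetic, and Y. Li, ``Stability conditions for remote state estimation of multiple systems over multiple Markov fading channels,'' arXiv:2104.04181.
\bibitem{Pang} G. Pang, K. Huang, D. E. Quevedo, B. Vucetic, Y. Li, and W. Liu, ``Deep reinforcement learning for wireless scheduling in distributed networked control,'' arXiv:2109.12562.
\bibitem{LeongDRL} A. S. Leong, A. Ramaswamy, D. E. Quevedo, H. Karl, and L. Shi, ``Deep reinforcement learning for wireless sensor scheduling in cyber-physical systems,'' \emph{Automatica}, vol. 113, 2020.
\bibitem{Gatsis} K. Gatsis and G. J. Pappas, ``Statistical learning for analysis of networked control systems over unknown channels,'' arXiv:1911.03422.
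\bibitem{Wu} S. Wu, X. Ren, Q.-S. Jia, K. H. Johansson, and L. Shi, ``Learning optimal scheduling policy for remote state estimation under uncertain channel condition,'' arXiv:1810.09820.
\bibitem{Ornee} T. Z. Ornee, C. Kam, and N. B. Shroff, ``Online scheduling for throughput maximization of time-varying Markovian channels with unknown statistics,'' arXiv:2608.19398.
\bibitem{Fatale} S. Fatale, K. Bhandari, U. Narula, S. Moharir, and M. K. Hanawal, ``Regret of age-of-information bandits,'' \emph{IEEE Trans. Commun.}, vol. 70, no. 1, 2022.
\bibitem{XueGuo} F. Xue and L. Guo, ``Necessary and sufficient conditions for adaptive stabilizability of jump linear systems,'' \emph{Commun. Inf. Syst.}, vol. 1, no. 2, 2001.
\bibitem{LeongBandit} A. S. Leong, D. E. Quevedo, and W. Liu, ``Stability enforced bandit algorithms for channel selection in remote state estimation of Gauss-Markov processes,'' arXiv:2205.09923.
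\bibitem{LeCam} L. Le Cam, \emph{Asymptotic Methods in Statistical Decision Theory}. Springer, 1986.
\bibitem{Chernoff} H. Chernoff, ``Sequential design of experiments,'' \emph{Ann. Math. Statist.}, vol. 30, no. 3, 1959.
\bibitem{Blackwell} D. Blackwell, ``An analog of the minimax theorem for vector payoffs,'' \emph{Pacific J. Math.}, vol. 6, no. 1, 1956.
\bibitem{CBL} N. Cesa-Bianchi and G. Lugosi, \emph{Prediction, Learning, and Games}. Cambridge Univ. Press, 2006.
\bibitem{Kumar} P. R. Kumar and P. Varaiya, \emph{Stochastic Systems: Estimation, Identification, and Adaptive Control}. Prentice-Hall, 1986.
\end{thebibliography}

\end{document}
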